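# A Short Proof of the Recovery Guarantee for Learned Robust PCA, with a Corrected Rate for Large Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned Robust PCA (LRPCA) separates an incoherent low-rank matrix from sparse outliers by soft-thresholding and scaled gradient steps. Its published guarantee assumes oracle thresholds and an outlier fraction $\alpha\le 1/(10^4\mu r^{3/2}\kappa)$, and asserts the rate $1-0.6\eta$ for every step size $\eta\in[\frac14,\frac89]$. We show that this statement is false for every $\eta\in(\frac{10}{13},\frac89]$, and we give a short, self-contained proof of a corrected theorem. With the same thresholds and the weaker condition $\alpha\le 1/(10^4\mu r\kappa)$, LRPCA converges at the rate $\max\{1-\eta,2\eta-1\}+40\alpha\mu r$ on all of $[\frac14,\frac89]$. Under the original hypotheses, this yields the published bound, with a ten times smaller constant, for $\frac14\le\eta\le0.767$. Between $0.767$ and $\frac{10}{13}\approx0.7692$, we obtain that bound only when $\eta\le\frac{10}{13}-16\alpha\mu r$. The proof never aligns the factors, and one linearization handles both the initialization and the iterations.

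## 1 Introduction

Robust principal component analysis (RPCA) is a basic tool for reducing the dimension of data that contain gross errors. The task is to split an observed matrix

$$Y=X_\star+S_\star\in\mathbb R^{n_1\times n_2}$$

into a rank-$r$ part $X_\star$ and a sparse part $S_\star$. The LRPCA method of Cai, Liu and Yin [1] does so with a single truncated SVD followed by cheap updates of two factors $L_k,R_k$. Their main result [1, Theorem 1] concerns a $\mu$-incoherent $X_\star$ with condition number $\kappa$, an $\alpha$-sparse $S_\star$ with $\alpha\le1/(10^4\mu r^{3/2}\kappa)$, and the oracle thresholds (2) below. It states that $\operatorname{supp}(S_k)\subseteq\operatorname{supp}(S_\star)$ and

$$\|L_kR_k^\top-X_\star\|_{\rm F}\le0.03\,(1-0.6\eta)^k\sigma_r(X_\star)\tag{1}$$

for constant step sizes $\eta\in[\frac14,\frac89]$.

The existing analysis compares $L_k,R_k$ with factors of $X_\star$. Since factors are not unique, it needs an optimal invertible alignment matrix, which changes from step to step. It must then show that both the aligned distance and the entrywise error decay. This raises two questions: *can the guarantee be proved from the product $L_kR_k^\top$ alone?* and *which step sizes actually achieve (1)?*

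**Related work.** The first RPCA guarantees were for convex programs [4, 5]. AltProj [6] is a non-convex method with decreasing thresholds and an entrywise analysis, and it tolerates $\alpha\lesssim1/(\mu r)$. Gradient descent on the factors was analyzed in [7]. ScaledGD [3] preconditions that method and attains the rate $1-0.6\eta$ with step sizes up to $\frac23$, a range that our counterexample does not affect. The aligned distance comes from [3], and the proof in [1] builds on it. The extended paper [2] restates (1) with the same step sizes and proof strategy. A tensor counterpart appears in [8].

Other analyses work with the low-rank iterate itself. Zhang and Yang [9] do so for Riemannian RPCA in the Frobenius norm. Closest in spirit to our argument, Li and Huang [10], following Stöger and Zhu [11], track the spectral error of the ScaledGD product in matrix sensing, and thereby improve the dependence on $r$.

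Several of our ingredients are known, and we reprove each one. The support and entrywise properties of the oracle threshold are from [1]. The spectral bound for sparse matrices is used in [5, 6]. Norms based on the largest row and column are standard in matrix completion [12]. Our projector estimate is a row-wise form of the classical $\sin\Theta$ argument [13].

**Contribution.** For incoherent $X_\star$ and the oracle thresholds, we obtain the following.

1. We give a short proof of linear convergence for all $\eta\in[\frac14,\frac89]$ when $\alpha\le1/(10^4\mu r\kappa)$, a condition weaker than that of [1] by a factor $\sqrt r$ (Theorem 1). It rests on two elementary lemmas and textbook facts about singular values.
2. Under the hypotheses of [1], we recover (1) for $\frac14\le\eta\le\frac{10}{13}-16\alpha\mu r$. This range always contains $[\frac14,0.767]$ (Corollary 2).
3. We show that (1) can fail for each $\eta\in(\frac{10}{13},\frac89]$ (Theorem 3). The published statement therefore cannot be proved on its whole range.

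**Notation.** We write $\|M\|_2$, $\|M\|_{\rm F}$, $\|M\|_\infty$ and $\|M\|_{2,\infty}$ for the spectral norm, the Frobenius norm, the largest absolute entry and the largest Euclidean row norm. The pseudoinverse is $M^\dagger$, the singular values are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, and $\kappa=\sigma_1(X_\star)/\sigma_r(X_\star)$.

## 2 The method

We first recall the algorithm of [1] and rewrite it in terms of $X_k:=L_kR_k^\top$. The soft-thresholding operator $\mathcal S_\zeta$ applies $t\mapsto\operatorname{sign}(t)\max\{|t|-\zeta,0\}$ to each entry.

**Algorithm 1 (LRPCA [1], constant step size).**

- *Initialization.* Put $S_0=\mathcal S_{\zeta_0}(Y)$. Take a rank-$r$ truncated SVD $U_0\Sigma_0V_0^\top$ of $Y-S_0$, and put $L_0=U_0\Sigma_0^{1/2}$, $R_0=V_0\Sigma_0^{1/2}$.
- *Iterative updates.* For $k\ge0$, put $S_{k+1}=\mathcal S_{\zeta_{k+1}}(Y-X_k)$, $G_k=X_k+S_{k+1}-Y$, and
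$$L_{k+1}=L_k-\eta G_kR_k(R_k^\top R_k)^{-1},\qquad R_{k+1}=R_k-\eta G_k^\top L_k(L_k^\top L_k)^{-1}.$$

As in [1], the analysis uses the oracle thresholds

$$\zeta_0=\|X_\star\|_\infty,\qquad\zeta_{k+1}=\|X_k-X_\star\|_\infty.\tag{2}$$

**Updating the product.** Suppose $X_k$ has rank $r$. Then both factors have full column rank, and the next step is well defined. The orthogonal projectors onto the column and row spaces of $X_k$ are $P_k=L_k(L_k^\top L_k)^{-1}L_k^\top$ and $Q_k=R_k(R_k^\top R_k)^{-1}R_k^\top$. Also $X_k^\dagger=R_k(R_k^\top R_k)^{-1}(L_k^\top L_k)^{-1}L_k^\top$. Multiplying the two updates gives

$$X_{k+1}=X_k-\eta\,(P_kG_k+G_kQ_k)+\eta^2G_kX_k^\dagger G_k.\tag{3}$$

The factors play no further role.

### 2.1 Theoretical results

We use the two standard assumptions.

**Assumption 1 ($\mu$-incoherence).** $X_\star$ has rank $r$, and its compact SVD $U_\star\Sigma_\star V_\star^\top$ satisfies $\|U_\star\|_{2,\infty}\le\sqrt{\mu r/n_1}$ and $\|V_\star\|_{2,\infty}\le\sqrt{\mu r/n_2}$.

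**Assumption 2 ($\alpha$-sparsity).** $S_\star$ has at most $\alpha n_2$ nonzero entries in each row and at most $\alpha n_1$ in each column.

**Theorem 1 (Guaranteed recovery).** *Let Assumptions 1 and 2 hold with $\alpha\le1/(10^4\mu r\kappa)$. Run LRPCA with the thresholds (2) and $\eta\in[\frac14,\frac89]$, and put*

$$\rho:=\max\{1-\eta,\,2\eta-1\}+40\alpha\mu r.$$

*Then $\rho<0.8$, all iterates are well defined, and for every $k\ge0$,*

$$\|X_k-X_\star\|_2\le20\,\alpha\mu r\kappa\,\rho^k\sigma_r(X_\star)\qquad\text{and}\qquad\operatorname{supp}(S_k)\subseteq\operatorname{supp}(S_\star).$$

The proof is in Appendix A.

**Corollary 2 (The published bound).** *If moreover $\alpha\le1/(10^4\mu r^{3/2}\kappa)$, then*

$$\|X_k-X_\star\|_{\rm F}\le0.003\,\rho^k\sigma_r(X_\star).$$

*In this case (1) holds whenever $\frac14\le\eta\le\frac{10}{13}-16\alpha\mu r$, and in particular for all $\eta\in[\frac14,0.767]$.*

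*Proof.* The error has rank at most $2r$, and $20\sqrt{2r}\,\alpha\mu r\kappa\le20\sqrt2\cdot10^{-4}<0.003$. The inequality $\rho\le1-0.6\eta$ is equivalent to $40\alpha\mu r\le\min\{0.4\eta,\,2-2.6\eta\}$. This holds in the stated range, since $\alpha\mu r\le10^{-4}$. ∎

The term $2\eta-1$ in $\rho$ cannot be removed.

**Theorem 3 (Lower bound for large steps).** *Let $n\ge10^4$, let $X_\star$ be the $n\times n$ all-ones matrix, and let $S_\star=-I$. Then $r=\mu=\kappa=1$ and $\alpha=1/n$, so the hypotheses of [1, Theorem 1] hold. With the thresholds (2) and any $\eta\in[\frac23,\frac89]$,*

$$\|X_k-X_\star\|_{\rm F}\ge(2\eta-1-6/n)^k\qquad\text{for all }k\ge0.$$

*Hence, if $\eta>\frac{10}{13}$ and $n>6/(2.6\eta-2)$, then (1) fails for all large $k$.*

The proof is in Appendix A.4. For example, take $n=10^4$, $\eta=\frac89$ and $k=12$. The error exceeds $0.048$, while the right side of (1) is below $0.033$.

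**Remark.** The rate $\rho$ is smallest at $\eta=\frac23$, where it is below $0.34$. The best rate asserted by (1) is $\frac7{15}$. So under the hypotheses of [1], every error bound claimed there is achieved once $\eta$ is replaced by $\min\{\eta,\frac23\}$.

**Technical innovation.** Write $D=X-X_\star$, and let $\Pi D$ be the compression of $D$ to the column and row spaces of $X_\star$. We use a norm that controls the spectrum, the rows and the columns together. In this norm, the leftover outliers act as a small multiplier, and

$$PG+GQ=D+\Pi D+\text{a small remainder}.$$

At the initialization the left side is zero, which forces $D$ to be small. In an iteration, (3) sends $D$ to approximately $D-\eta(D+\Pi D)$. This multiplies $\Pi D$ by $1-2\eta$ and the rest of $D$ by $1-\eta$. Both factors correct the block $\Pi D$ at once, which is why large steps overshoot.

## 3 Conclusion

For incoherent matrices, oracle thresholds, $\alpha\le1/(10^4\mu r\kappa)$ and $\eta\in[\frac14,\frac89]$, the convergence of LRPCA reduces to one scalar recursion. Under the original hypotheses, the published bound is true for $\frac14\le\eta\le0.767$ and false in general for $\frac{10}{13}<\eta\le\frac89$. We do not decide whether (1) holds for $\frac{10}{13}-16\alpha\mu r<\eta\le\frac{10}{13}$. This interval has length at most $0.0016$, and on it our rate exceeds $1-0.6\eta$ by at most $0.004$.

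## A Proofs

Until Appendix A.4, we assume the hypotheses of Theorem 1. Scaling $X_\star$ and $S_\star$ by a positive constant scales every $X_k$ and $S_k$ by that constant, so we take $\sigma_r(X_\star)=1$. Put

$$D_k=X_k-X_\star,\qquad\theta=\alpha\mu r,\qquad\text{so that}\quad\theta\le\theta\kappa\le10^{-4}.$$

**More notation.** Let $P_\star=U_\star U_\star^\top$, $Q_\star=V_\star V_\star^\top$ and $\Pi M=P_\star MQ_\star$. For a matrix $M$ with $m$ rows, define

$$\|M\|_{\rm row}=\max\Big\{\|M\|_2,\ \sqrt{\tfrac m{\mu r}}\,\|M\|_{2,\infty}\Big\},\qquad\|M\|_\mu=\max\{\|M\|_{\rm row},\|M^\top\|_{\rm row}\}.$$

Each row of $MZ$ is a row of $M$ multiplied by $Z$. Hence

$$\|MZ\|_{\rm row}\le\|M\|_{\rm row}\|Z\|_2,\qquad\|MZN\|_\mu\le\|M\|_\mu\|Z\|_2\|N\|_\mu.\tag{4}$$

In particular, both norms are submultiplicative. When $MN$ is $n_1\times n_2$, the Cauchy–Schwarz inequality gives

$$\sqrt{n_1n_2}\,\|MN\|_\infty\le\mu r\,\|M\|_\mu\|N\|_\mu.\tag{5}$$

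Assumption 1 says that $\|P_\star\|_\mu\le1$ and $\|Q_\star\|_\mu\le1$. Thus left multiplication by $I-P_\star$ at most doubles either norm, and $\|\Pi M\|_\mu\le\|M\|_\mu$. Our error metric is the norm

$$\Phi(M)=\|\Pi M\|_\mu+\|M-\Pi M\|_\mu,\qquad\text{which satisfies}\quad\|M\|_\mu\le\Phi(M)\le3\|M\|_\mu.\tag{6}$$

Theorem 1 follows from the next two statements.

**Theorem 4 (Local linear convergence).** *If $\Phi(D_k)\le0.002$, then $X_k$ has rank $r$ and $\Phi(D_{k+1})\le\big(\rho+24\,\Phi(D_k)\big)\Phi(D_k)$.*

**Theorem 5 (Guaranteed initialization).** *We have $\Phi(D_0)\le13\,\theta\kappa$.*

*Proof of Theorem 1.* For $\eta\in[\frac14,\frac89]$ we have $\frac13\le\rho\le\frac79+0.004<0.8$, so $\rho(1-\rho)\ge0.16$. We show by induction that $\Phi(D_k)\le20\theta\kappa\rho^k$, which is at most $0.002$. The case $k=0$ is Theorem 5. If the bound holds up to $k$, then by Theorem 4 the next iterate is defined and

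$$\Phi(D_{k+1})\le13\theta\kappa\,\rho^{k+1}\prod_{j=0}^k\Big(1+\frac{24\,\Phi(D_j)}\rho\Big)\le13\theta\kappa\,\rho^{k+1}\exp\Big(\frac{24\cdot0.002}{\rho(1-\rho)}\Big).$$

Since $13e^{0.3}<20$, the induction closes. Finally, $\|D_k\|_2\le\Phi(D_k)$, and the support inclusion is part of Lemma 6 below, applied with $X=0$ and $X=X_k$. ∎

### A.1 Auxiliary lemmata

**Lemma 6 (Thresholding).** *For any $X\in\mathbb R^{n_1\times n_2}$, put $\zeta=\|X-X_\star\|_\infty$, $S=\mathcal S_\zeta(Y-X)$, $E=S-S_\star$ and $\varepsilon=2\alpha\sqrt{n_1n_2}\,\zeta$. Then $\operatorname{supp}(S)\subseteq\operatorname{supp}(S_\star)$, and for all $N$ of compatible size,*

$$\|E\|_2\le\varepsilon,\qquad\|EN\|_\mu\le\varepsilon\|N\|_\mu,\qquad\|NE\|_\mu\le\varepsilon\|N\|_\mu.\tag{7}$$

*Proof.* Off the support of $S_\star$, the entries of $Y-X$ have magnitude at most $\zeta$, so $S$ vanishes there. Both $S$ and $S_\star$ are entrywise within $\zeta$ of $Y-X$, so $\|E\|_\infty\le2\zeta$. The absolute row sums of $E$ are therefore at most $2\alpha n_2\zeta$, and its absolute column sums are at most $2\alpha n_1\zeta$. The spectral norm is at most the geometric mean of these two bounds, which is $\varepsilon$.

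The row sums also give

$$\sqrt{n_1}\,\|EN\|_{2,\infty}\le\sqrt{n_1}\cdot2\alpha n_2\zeta\,\|N\|_{2,\infty}=\varepsilon\sqrt{n_2}\,\|N\|_{2,\infty}.$$

Thus $\|EN\|_{\rm row}\le\varepsilon\|N\|_{\rm row}$. By (4), $\|N^\top E^\top\|_{\rm row}\le\varepsilon\|N^\top\|_{\rm row}$. This proves the bound for $EN$, and transposition gives the bound for $NE$. ∎

**Lemma 7 (Linearization).** *Let $X$ have rank $r$, with orthogonal projectors $P,Q$ onto its column and row spaces. Put*

$$D=X-X_\star,\qquad\delta=\|D\|_\mu,\qquad p=\max\{\|P-P_\star\|_\mu,\|Q-Q_\star\|_\mu\}.$$

*Let $G=D+E$, where $E$ is any matrix satisfying (7) for some $\varepsilon$. Then*

- *(a)* $\ p\le3\|X^\dagger\|_2\max\{\|DQ\|_{\rm row},\|D^\top P\|_{\rm row}\}$;
- *(b)* $\ \sqrt{n_1n_2}\,\|D\|_\infty\le(3+2p)\,\mu r\,\delta$;
- *(c)* $\ \|PG+GQ-(D+\Pi D)\|_\mu\le2p\delta+2(1+p)\varepsilon$.

*Proof.* Note that $\|P\|_\mu,\|Q\|_\mu\le1+p$. The matrix $(I-P_\star)D=(I-P_\star)X$ is unchanged by right multiplication with $Q$. Hence

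$$D=P_\star D+(I-P_\star)DQ.\tag{8}$$

(a) Write $P-P_\star=A-B$, where

$$A=(I-P_\star)P=(I-P_\star)DQX^\dagger,\qquad B=P_\star(I-P).$$

The second form of $A$ uses $P=XX^\dagger$. With $b=\|X^\dagger\|_2\|DQ\|_{\rm row}$, it gives $\|A\|_2\le b$ and $\|A\|_{\rm row}\le2b$.

Let the columns of $U$ be an orthonormal basis of the range of $P$. Since $U_\star^\top U$ is square, both $\|A\|_2^2$ and $\|B\|_2^2$ equal $1-\sigma_r(U_\star^\top U)^2$. As $B=P_\star B$, (4) gives $\|B\|_{\rm row}\le\|B\|_2\le b$. The matrix $P-P_\star$ is symmetric, so $\|P-P_\star\|_\mu=\|P-P_\star\|_{\rm row}\le3b$. The same argument for the transposes bounds $Q-Q_\star$.

(b) Apply (5) to the two products $P_\star\cdot D$ and $(I-P_\star)D\cdot Q$ in (8). They contribute at most $\mu r\delta$ and $2\mu r\delta(1+p)$.

(c) By (8),

$$PG+GQ-(D+\Pi D)=(P-P_\star)D+P_\star D(Q-Q_\star)+PE+EQ.$$

The first two terms have norm at most $p\delta$ each, by (4). The last two have norm at most $(1+p)\varepsilon$ each, by (7). ∎

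### A.2 Proof of local linear convergence

*Proof of Theorem 4.* We drop the index $k$ and apply both lemmas to $X=X_k$. Here $E=S_{k+1}-S_\star$, so that $G=D+E$ is the matrix $G_k$ in (3).

Since $\|D\|_2\le\delta\le0.002$, Weyl's inequality shows that $X$ has rank $r$ and $\|X^\dagger\|_2\le1.01$. Lemma 7(a) with (4), and then Lemma 7(b), give

$$p\le3.1\,\delta\le0.01,\qquad\varepsilon\le2(3+2p)\theta\delta\le6.1\,\theta\delta\le0.01\,\delta.$$

By (3),

$$D_{k+1}=(1-2\eta)\,\Pi D+(1-\eta)(D-\Pi D)+W,$$

where

$$W=-\eta\,\big[PG+GQ-(D+\Pi D)\big]+\eta^2(GQ)X^\dagger(PG).$$

Here we used $X^\dagger=QX^\dagger P$. By (4) and (7), both $\|GQ\|_\mu$ and $\|PG\|_\mu$ are at most $(1+p)(\delta+\varepsilon)\le1.01^2\delta$. Lemma 7(c), (4) and $\eta\le1$ now give

$$\|W\|_\mu\le6.2\,\delta^2+12.4\,\theta\delta+1.01^5\delta^2\le(13\theta+8\delta)\,\delta.$$

Since $\Pi^2=\Pi$, the definition of $\Phi$ and (6) yield

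$$\Phi(D_{k+1})\le\max\{|1-2\eta|,1-\eta\}\,\Phi(D)+(39\theta+24\delta)\,\delta.$$

The maximum equals $\max\{1-\eta,2\eta-1\}$, and $\delta\le\Phi(D)$. The claim follows. ∎

### A.3 Proof of guaranteed initialization

*Proof of Theorem 5.* Incoherence gives $\sqrt{n_1n_2}\,\|X_\star\|_\infty\le\mu r\kappa$. By Lemma 6 with $X=0$, the matrix $E=S_0-S_\star$ satisfies (7) with $\varepsilon\le2\theta\kappa\le2\cdot10^{-4}$. Now $X_0$ is a truncated SVD of $Y-S_0=X_\star-E$. By Weyl's inequality, it has rank $r$ and $\|X_0^\dagger\|_2\le1.01$.

Apply Lemma 7 to $X=X_0$ and this $E$. The matrix $G=D+E=X_0-(Y-S_0)$ is, up to sign, the discarded part of the SVD. Therefore

$$PG=0,\qquad GQ=0.$$

In particular, $DQ=-EQ$ and $PD=-PE$. Lemma 7(a) and (7) then give $p\le3.03\,\varepsilon(1+p)$, so $p\le0.01$. Since $\Phi(D+\Pi D)=\Phi(D)+\|\Pi D\|_\mu$, (6) and Lemma 7(c) give

$$\Phi(D)\le\Phi(D+\Pi D)\le6p\delta+6(1+p)\varepsilon\le0.06\,\Phi(D)+12.12\,\theta\kappa.$$

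Hence $\Phi(D_0)\le13\,\theta\kappa$. ∎

### A.4 Proof of the lower bound

*Proof of Theorem 3.* Let $J=X_\star$ be the all-ones matrix. We do not rescale here, so $\sigma_r(X_\star)=n$. Since $Y=J-I$ and $\zeta_0=1$, we have $S_0=0$. The eigenvalues of $Y$ are $n-1$, on the all-ones vector, and $-1$. Thus $X_0=(1-1/n)J$.

Suppose that $X_k=(1+d)J$ with $|d|\le1/n$. Then $\zeta_{k+1}=|d|$, and $G_k$ is $X_k-Y$ with its entries clipped to $[-|d|,|d|]$. The matrix $X_k-Y$ has off-diagonal entries $d$ and diagonal entries $1+d$, so

$$G_k=dJ+(|d|-d)I.$$

Every row and column of $G_k$ has mean $g=d+(|d|-d)/n$, which satisfies $|g|\le|d|$ and $|g-d|\le2|d|/n$. Substituting $P_k=Q_k=J/n$ and $X_k^\dagger=J/(n^2(1+d))$ into (3) gives $X_{k+1}=(1+d')J$, where

$$d'=d-2\eta g+\frac{\eta^2g^2}{1+d}.$$

It follows that $|d'-(1-2\eta)d|\le4|d|/n+2d^2\le6|d|/n$. For $\eta\in[\frac23,\frac89]$ and $n\ge10^4$, this implies

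$$(2\eta-1-6/n)\,|d|\le|d'|\le|d|.$$

The upper bound lets the induction continue. The lower bound, together with $\|X_k-X_\star\|_{\rm F}=n|d|$ and $\|X_0-X_\star\|_{\rm F}=1$, proves the stated estimate.

Finally, if $\eta>\frac{10}{13}$ and $n>6/(2.6\eta-2)$, then $2\eta-1-6/n>1-0.6\eta$. The error therefore exceeds $0.03\,n\,(1-0.6\eta)^k$ for all large $k$. ∎
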